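# On the noise tolerance of robustly stable and input-to-state stable Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Brownian noise a differential equation on $\mathbb R^n$ with global Lipschitz constant $L$ must tolerate, given its robustness to bounded additive disturbances. First, a state-dependent disturbance margin that satisfies a doubling condition yields an explicit noise margin, smaller by the square root of a logarithm. Planar examples show that this loss has the optimal order for power-law margins. Second, suppose the system is input-to-state stable (ISS) with gain $\gamma$, and let $a=\limsup_{s\to\infty}s^{-2}\log\gamma(s)$. We prove stochastic ISS, without input scaling, up to any noise intensity $\sigma$ with $naL\sigma^2<2$. For $n\ge2$ this threshold is exact: above it, there are smooth ISS systems with the same $n$, $L$ and $a$ whose solutions are not bounded in probability. In particular, arbitrarily weak additive noise can destroy boundedness in probability of a smooth, globally Lipschitz ISS system.

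## I. Introduction

Robustness to bounded disturbances is usually quantified by a state-dependent stability margin [8] or by the gain in an input-to-state stability (ISS) estimate [14]. White noise is unbounded, so neither quantity applies to it directly. The stochastic counterparts of ISS, noise-to-state stability [5] and stochastic ISS (SISS) [9], are therefore usually verified with separate Lyapunov conditions that involve second derivatives.

Moldenhauer, Nešić, Granzotto, Postoyan and Teel [11] recently derived stochastic robustness from nominal stability. For $dx=f(x)\,dt+u\,dw$, their results give three guarantees.

- If $\dot x=f(x)$ is globally asymptotically stable, then stability persists in probability when $|u|$ is below some positive definite function of the state [11, Corollary 1].
- Under the same assumption, SISS holds after a state-dependent scaling of $u$ [11, Theorem 4].
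- No scaling is needed if the nominal system is exponentially stable and $f$ has bounded continuous first and second derivatives [11, Theorem 5].

We study how large the first bound can be taken, and how far exponential stability can be weakened before scaling becomes necessary. Throughout, $f$ is globally $L$-Lipschitz.

For the first question, we show that a doubling disturbance margin $\delta$ gives a noise margin of order $\delta/\sqrt{\Lambda}$, where $\Lambda$ is an explicit logarithm. Near the origin, the margin $|x|^q$ with $q>1$ becomes $|x|^q/\sqrt{\log(1/|x|)}$, and the margin $|x|$ becomes $|x|/\sqrt{\log\log(1/|x|)}$. Both orders are optimal in the plane.

Our main result answers the second question in terms of the ISS gain $\gamma$. For $n\ge2$, the critical noise intensity for the class of systems with given $n$, $L$ and $a$ is
$$\sigma_*=\sqrt{\frac{2}{naL}},\qquad a=\limsup_{s\to\infty}\frac{\log\gamma(s)}{s^2}.$$
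Exponential stability gives a linear gain. Scaling turns out to be unnecessary for every gain $e^{o(s^2)}$, and this growth condition cannot be relaxed.

Earlier results in this direction use additional structure. Cui, Jiang and Sontag [3] prove noise-to-state stability, or its small-covariance version, for gradient systems under generalized Polyak–Łojasiewicz conditions. In discrete time, [4, Corollary 2] obtains finite-horizon estimates from a convex exponential ISS-Lyapunov function with bounded Hessian. That additive noise can destabilize a planar system goes back to Scheutzow [13]. Our counterexample is, in addition, globally Lipschitz and ISS with a prescribed gain at infinity. We know of no earlier threshold in terms of the gain.

The proofs compare sample paths with trajectories under bounded disturbances. Such comparisons are familiar from stochastic approximation [1]. Closing a near-return into a periodic perturbed trajectory is the idea behind chain recurrence [2], and reachable sets under bounded inputs are used to measure robustness in [10]. Our counterexample also uses the Freidlin–Wentzell cost of crossing a barrier [7]. The new ingredients are a shadowing estimate with the optimal constant and a vector field whose trajectories robustly spend time of order $N^n$ in a cube of side $N$.

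Sections II and III give the definitions and the setting. Section IV treats noise that vanishes at the origin, and Section V treats SISS. The longer proofs are in Section VI, and Section VII concludes.

**Notation.** We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_\infty$ for the maximum norm, and $t_+=\max\{t,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Differential inequalities hold almost everywhere.

## II. Preliminaries

### A. Solutions

We compare the systems
$$\dot x=f(x)+d,\tag{1}$$
$$dx=f(x)\,dt+u\,dw.\tag{2}$$
Here $x\in\mathbb R^n$, $w$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and $u$ is a progressively measurable $n\times p$ matrix. We put $I_t=\int_0^tu\,dw$.

An *$s$-solution* of (1) is a locally absolutely continuous function with $|\dot x-f(x)|\le s$. The bound $s$ is constant unless stated otherwise. Locally uniform limits of $s$-solutions are $s$-solutions.

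We use the exponential martingale inequality [12, Chapter IV]: a continuous local martingale $Y$ with $Y_0=0$ and $\langle Y\rangle_T\le v$ satisfies
$$\mathbb P\Big[\sup_{t\le T}Y_t\ge r\Big]\le e^{-r^2/(2v)}.\tag{3}$$

### B. Stability notions

**Definition 1.** A continuous positive definite $\delta:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is a *disturbance margin* if the origin is stable for
$$|\dot x-f(x)|\le\delta(|x|)\tag{4}$$
and attracts all solutions of (4). System (1) is *ISS with gain* $\gamma\in\mathcal K_\infty$ if there is $\beta\in\mathcal{KL}$ such that, for all $s\ge0$, every $s$-solution satisfies $|x(t)|\le\beta(|x(0)|,t)+\gamma(s)$.

**Definition 2.** For $u=\mathfrak u(t,x)$, the origin of (2) is *stable in probability* if $\mathbb P[\sup_{t\ge t_0}|x_t|>r]\to0$ as $x_{t_0}\to0$, for all $r>0$ and $t_0\ge0$. It is *globally asymptotically stable in probability (GASp)* if, in addition, every solution tends to $0$ almost surely.

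**Definition 3.** System (2) is *SISS up to intensity $\sigma_0$* if for each $\varepsilon>0$ there are $\beta\in\mathcal{KL}$ and $\zeta\in\mathcal K$ such that
$$\mathbb P\big[|x_t|\le\beta(|x_0|,t)+\zeta(\sigma)\big]\ge1-\varepsilon\tag{5}$$
for all $x_0\in\mathbb R^n$, $t\ge0$, $\sigma\le\sigma_0$ and all $u$ with $|u|\le\sigma$ on $[0,t]$. It is *SISS* if this holds with no restriction on $\sigma$.

The unrestricted notion corresponds to [11, Definition 4], and the restricted one to small-covariance noise-to-state stability [3].

To construct $\mathcal{KL}$ bounds we use the following standard fact.

**Fact 1.** Suppose $0\le\Phi(r,t)\le\alpha(r)$ with $\alpha\in\mathcal K_\infty$, and $\sup_{r'\le r}\Phi(r',t)\to0$ as $t\to\infty$ for each $r$. Then $\Phi$ has a $\mathcal{KL}$ majorant.

To see this, take the monotone envelope of $\Phi$, extend it constantly to $t<0$, average over $[r,2r]\times[t-1,t]$, and add $re^{-t}$.

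## III. Problem statement

We seek guarantees for (2) that use only a disturbance margin or an ISS gain of (1), under the following standing assumption.

**Assumption 1.** The map $f:\mathbb R^n\to\mathbb R^n$ is globally Lipschitz with constant $L>0$, and $f(0)=0$.

The *exponent* of a gain $\gamma$ is
$$a(\gamma):=\limsup_{s\to\infty}s^{-2}\log\gamma(s)\in[0,\infty].$$
Passing to the time variable $Lt$ replaces $f,\delta,\gamma,\sigma,a$ by $f/L,\ \delta/L,\ \gamma(L\,\cdot),\ \sigma/\sqrt L,\ L^2a$. We therefore take $L=1$ when proving Theorems 1, 3 and 4.

## IV. Robustness to noise vanishing at the origin

### A. An explicit noise margin

A disturbance margin satisfies $\delta(r)<Lr$ for $r>0$, since otherwise (4) has a nonzero constant solution. Hence
$$\Lambda(r):=\log\Big(\frac{Lr}{\delta(r)}\big(e+|\log r|\big)\Big)\ge1.$$
We set $\delta/\sqrt\Lambda=0$ at $r=0$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\delta$ be a disturbance margin with $\delta(r')\le Q\delta(r)$ whenever $r/2\le r'\le2r$. There is $c>0$, depending only on $n$ and $Q$, such that the origin of (2) is GASp for every measurable $u=\mathfrak u(t,x)$ that is locally Lipschitz in $x$, uniformly in $t$, and satisfies*
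$$|\mathfrak u(t,x)|\le c\,\frac{\delta(|x|)}{\sqrt{L\Lambda(|x|)}}.\tag{6}$$

For this class of systems, Theorem 1 makes [11, Corollary 1] quantitative. It is proved in Section VI-A.

### B. Optimality of the logarithmic loss

**Theorem 2.** *Let $n=2$, $p=1$, $q\ge1$ and $\delta(r)=\min\{r^q,r\}$. There are $f$ satisfying Assumption 1 for some $L$, a constant $C$, and a Lipschitz function $\mathfrak u(x)$ with $|\mathfrak u(x)|\le C\delta(|x|)/\sqrt{\Lambda(|x|)}$, such that $\delta$ is a disturbance margin but the origin of (2) is not stable in probability.*

The proof, in Section VI-B, uses the noise only in an arbitrarily small neighborhood of the origin. Thus $c$ in (6) cannot be replaced by a function that tends to infinity as $x\to0$.

The case $q=1$ shows that a proportional disturbance margin need not give a proportional noise margin. For Lipschitz fields, it therefore cannot replace the hypotheses of [11, Theorem 2].

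## V. Input-to-state stability

### A. Stochastic ISS without scaling

We first show that a sample path of (2) is, with high probability, close to a solution of (1) with a bounded disturbance. That disturbance may depend on the future of the path.

**Proposition 1.** *Suppose Assumption 1 holds with $L=1$, and let $b>1/2$. There are $\eta_0,C_0>0$, depending only on $b$ and $n$, with the following property. Let $\sigma>0$, $|u|\le\sigma$ and $t\ge0$. Let $s:\mathbb R_{\ge0}\to\mathbb R_{>0}$ be locally Lipschitz with $|\dot s|\le\eta_0s$. Outside an event of probability at most*
$$C_0\sum_{i=0}^{\lfloor t\rfloor}\exp\Big(-\frac{s(i)^2}{b\sigma^2}\Big),\tag{7}$$
*there is an $s(\cdot)$-solution $y$ on $[0,t]$ with $|y(0)-x_0|\le s(0)$ and $|y-x|\le2s$ on $[0,t]$.*

The next proposition extracts a convergence rate from the gain alone. For $s>0$, let $\mathcal A_s$ be the set of endpoints of bounded $s$-solutions on $(-\infty,0]$, and put
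$$V(x):=\inf\{s>0:x\in\mathcal A_s\}.$$

**Proposition 2.** *Suppose Assumption 1 holds with $L=1$, and let $\gamma\in\mathcal K_\infty$.*

*(i) We have $V(x)\le|x|$, and $V(y(t))\le\max\{V(y(0)),s\}$ for $t\ge0$ along every $s$-solution $y$.*

*(ii) If (1) is ISS with gain $\gamma$, then $|x|\le\gamma(V(x))$, and every $s$-solution satisfies*
$$V(y(T))\le s+8\,\gamma\big(\max\{V(y(0)),s\}\big)\,T^{-1/n},\qquad T\ge1.\tag{8}$$

*(iii) Conversely, suppose that for each $s>0$ all $s$-solutions on $[0,\infty)$ are bounded, and all bounded $s$-solutions on $\mathbb R$ satisfy $|x|\le\gamma(s)$. Then (1) is ISS with gain $\gamma$.*

The propositions are proved in Sections VI-C and VI-D. They supply the factors $2$ and $n$, respectively, in the next theorem.

**Theorem 3.** *Suppose Assumption 1 holds and (1) is ISS with a gain $\gamma$ of exponent $a$. If $\sigma_0>0$ and $naL\sigma_0^2<2$, then (2) is SISS up to intensity $\sigma_0$. If $a=0$, then (2) is SISS.*

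*Proof.* Let $L=1$. Choose $b>1/2$, $\theta>1$ and $a'>a$ such that
$$\nu:=1/n-a'\theta^2b\sigma_0^2>0.$$
Then $\gamma(s)\le C_\gamma e^{a's^2}$ for all $s\ge0$ and some $C_\gamma$. Put $h(\tau)=\sqrt{b\log(A+\tau)}$ with $A$ large.

Fix $t$ and $0<\sigma\le\sigma_0$, and let $r=|x_0|$. Set $u=0$ after time $t$. Apply Proposition 1 with a parameter $b_1\in(1/2,b)$ and $s(t')=\sigma h((t-t')_+)$. For large $A$, independent of $t$ and $\sigma$, the condition on $\dot s$ holds and (7) is at most $C_0\sum_{i\ge0}(A+i)^{-b/b_1}\le\varepsilon$.

Outside the exceptional event we have $|x_t-y(t)|\le2\sigma h(0)$. By Proposition 2(i),
$$V(y(t'))\le r+\sigma h(t),\qquad 0\le t'\le t.\tag{9}$$

We improve (9) by induction along $\tau_j=2^{-j}t$. Suppose $\tau_j\ge2$ and
$$V(y(t-\tau_j))\le\theta\sigma_0h(\tau_j).\tag{10}$$
On $[t-\tau_j,t]$, the function $y$ is a $\sigma h(\tau_j)$-solution. Also $\gamma(\theta\sigma_0h(\tau))\le C_\gamma(A+\tau)^{1/n-\nu}$. Hence (8) gives
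$$V(y(t'))\le\sigma h(\tau_j)+K\tau_j^{-\nu},\qquad t-\tau_{j+1}\le t'\le t,\tag{11}$$
with $K$ independent of $j,t,r,\sigma$. Choose $\tau_*\ge2$ such that
$$\sigma_0h(\tau)+K\tau^{-\nu}\le\theta\sigma_0h(\tau/2)\quad\text{for all }\tau\ge\tau_*.$$
If $\tau_j\ge\tau_*$, then (11) gives (10) for $j+1$.

Call $(r,t)$ *late* if $t\ge\tau_*$ and $r\le(\theta-1)\sigma_0h(t)$. For late pairs, (9) starts the induction, so (11) holds whenever $\tau_j\ge\tau_*$. With $\tau_\sigma=\max\{\tau_*,1/\sigma\}$, there are three cases.

- If $(r,t)$ is not late, (9) gives $V(y(t))\le\sigma h(\tau_*)+\theta r/(\theta-1)$.
- If it is late and $t<\tau_\sigma$, then (9) and (11) with $j=0$ give $V(y(t))\le\sigma h(\tau_\sigma)+\min\{r,Kt^{-\nu}\}$.
- If it is late and $t\ge\tau_\sigma$, take $\tau_j\in[\tau_\sigma,2\tau_\sigma)$. This gives $V(y(t))\le\zeta_0(\sigma):=\sigma h(2\tau_\sigma)+K\sigma^\nu$.

Let $\Phi(r,t)$ equal $\min\{r,Kt^{-\nu}\}$ for late pairs and $\theta r/(\theta-1)$ otherwise. In all cases,
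$$|x_t|\le\gamma(2\Phi(r,t))+\gamma(2\zeta_0(\sigma))+2\sigma h(0).$$
Fact 1 applies to $\Phi$, and $\zeta_0$ is continuous with limit $0$ at $0$. This proves (5) for $0<\sigma\le\sigma_0$. The case $\sigma=0$ follows by taking limits.

If $a=0$, we obtain $\beta_k,\zeta_k$ for each integer $\sigma_0=k\ge1$. For $k=\lceil\sigma\rceil$, distinguishing $r\ge\sigma$ from $r<\sigma$ gives
$$\beta_k(r,t)+\zeta_k(\sigma)\le\max_{1\le j\le r+1}\beta_j(r,t)+\big(\beta_k(\sigma,0)+\zeta_k(\sigma)\big).$$
The first term has a $\mathcal{KL}$ majorant by Fact 1. The second is a locally bounded function of $\sigma$ that tends to $0$ at $0$, so it has a $\mathcal K$ majorant. ∎

### B. Exactness of the threshold

**Theorem 4.** *Let $n\ge2$, $L>0$ and $\kappa>2$, and let $\gamma\in\mathcal K_\infty$ have exponent $a\in(0,\infty]$. There are $C>0$ and a $C^\infty$ field $f$, satisfying Assumption 1 and having bounded second derivatives, with the following properties.*

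*(i) System (1) is ISS with gain $\max\{\gamma(s),Cs\}$.*

*(ii) Let $w$ be $n$-dimensional. For every $\sigma>0$ with $naL\sigma^2>\kappa$, every solution of $dx=f(x)\,dt+\sigma\,dw$ satisfies*
$$\liminf_{t\to\infty}\mathbb P[|x_t|\le r]=0\qquad\text{for all }r>0.$$

The proof is in Section VI-F. At a sparse sequence of scales $s_k$, the field has a barrier that disturbances of size $s_k$ cannot cross. Noise crosses it with probability about $e^{-2s_k^2/(L\sigma^2)}$ per attempt. Behind the barrier is a region of diameter about $\gamma(s_k)$, which holds the state for a time of about $\gamma(s_k)^n$. The threshold is where these two factors balance.

The gain in (i) has exponent $a$, so Theorems 3 and 4 give the following.

**Corollary 1.** *Fix $n\ge2$, $L>0$ and $a\in[0,\infty]$. Consider all fields satisfying Assumption 1 for which (1) is ISS with a gain of exponent at most $a$. The supremum of the intensities up to which all the corresponding systems (2) are SISS equals $\sqrt{2/(naL)}$. This value is read as $\infty$ for $a=0$ and as $0$ for $a=\infty$.*

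The fields in Theorem 4 have the regularity required in [11, Theorem 5]. So the scaling in [11, Theorem 4] cannot be removed in general, even under that regularity and deterministic ISS.

## VI. Proofs

### A. Proof of Theorem 1

Let $L=1$, take initial time $0$, and let $x_0\ne0$. Constants depend only on $n$ and $Q$. Put $\kappa=1/(200Q)$, $X_j=x_{j/4}$ and $r_j=|X_j|$. Call the block $[j/4,(j+1)/4]$ *good* if $|I_t-I_{j/4}|<\kappa\delta(r_j)$ throughout it, and *bad* otherwise. Call $j$ *admissible* if all earlier blocks are good.

Within a block, and until this inequality first fails, Grönwall's inequality gives
$$|x_t-X_j|\le e^{1/4}(1/4+\kappa)r_j\le r_j/3.\tag{12}$$
For $r/2\le r'\le2r$ we have $|\Lambda(r)-\Lambda(r')|\le\log(4Q)$. Since $\Lambda\ge1$, both $\delta$ and $\Lambda$ vary by bounded factors on such ranges. Applying (3) to each coordinate of the stopped martingale gives, on $\{2^k\le r_j<2^{k+1}\}$,
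$$\mathbb P[\text{block }j\text{ is bad}\mid\mathcal F_{j/4}]\le2n\,e^{-H\Lambda(2^k)},\qquad H=c_1/c^2,\tag{13}$$
for some $c_1>0$.

Suppose block $j$ is good and $|z-X_{j+1}|\le\kappa\delta(r_j)$. The curve
$$y(t)=x_t-(I_t-I_{j/4})+(4t-j)\big(I_{(j+1)/4}-I_{j/4}+z-X_{j+1}\big)$$
joins $X_j$ to $z$ and stays within $3\kappa\delta(r_j)$ of $x$. Hence $r_j/2\le|y|\le2r_j$ and
$$|\dot y-f(y)|\le11\kappa\delta(r_j)\le\delta(|y|).$$
Taking $z=X_{j+1}$ shows that all admissible $X_j$ lie on one solution of (4).

Moreover, if $j+1$ is admissible and $i\le j$, then $|X_{j+1}-X_i|>\kappa\delta(r_j)$. Otherwise the choice $z=X_i$ would give a nonzero periodic solution of (4). The admissible points in the shell $2^k\le|x|<2^{k+1}$ are therefore $\kappa Q^{-2}\delta(2^k)$-separated, and there are at most $c_2(2^k/\delta(2^k))^n$ of them.

For $H\ge n$, summing (13) over these indices shows that the first bad block starts in this shell with probability at most
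$$p_k=2nc_2\,(e+|k|\log2)^{-H}.$$
Choose $c$ so small that $H\ge n$ and $\sum_{k\in\mathbb Z}p_k\le1/2$.

Given $K$, stability of (4) keeps all admissible $X_j$ in $|x|<2^{-K}$ when $x_0$ is small enough. By (12), we then have $\sup_t|x_t|\le2^{1-K}$ with probability at least $1-\sum_{k<-K}p_k$. This proves stability in probability.

If all blocks are good, then $x_t\to0$. Starting the argument at an arbitrary time $T$ gives $\mathbb P[x_t\to0\mid\mathcal F_T]\ge1/2$. By Lévy's zero-one law, $x_t\to0$ almost surely. ∎

### B. Proof of Theorem 2

The field spirals outward, except in a thin channel that drains to the origin. Bounded disturbances cannot carry the state across the channel, but noise can.

*Step 1: the field.* Write $x=e^\ell(\cos\theta,\sin\theta)$ and set
$$g=\min\{1,e^{(q-1)\ell}\},\quad K=12q,\quad\vartheta=\operatorname{dist}(\theta,2\pi\mathbb Z),\quad\psi=\theta-\operatorname{arsinh}\ell.$$
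Define $f$ by $f(0)=0$ and
$$\dot\ell=v_\ell:=\min\{2,\max\{-2g,K\vartheta-6g\}\},$$
$$\dot\theta=v_\theta:=\min\{6,K\vartheta-2g\}-6\chi(\vartheta-1)(1-\cos8\psi).$$
Both functions are bounded and Lipschitz in $(\ell,\theta)$, so $f$ is globally Lipschitz.

*Step 2: $\delta$ is a disturbance margin.* A disturbance in (4) changes each of $\dot\ell$ and $\dot\theta$ by at most $g$. With $\theta$ taken modulo $2\pi$, consider the regions
$$S_1:\ 0\le K\theta\le4g,\qquad S_2:\ 4g\le K\theta\le K,\qquad S_3:\ 1\le\theta\le2\pi-1,$$
$$S_4:\ -K\le K\theta\le-4g,\qquad S_5:\ -4g\le K\theta\le0.$$
On the curves $K\theta=\pm4g$, we have
$$\tfrac{d}{dt}(K\theta\mp4g)\ge Kg-12(q-1)g^2>0.$$
Also $\dot\theta>0$ at $\theta=\pm1$ and $\dot\theta<0$ at $\theta=0$. So the only possible transitions are $S_i\to S_{i+1}$ and $S_1\to S_5$.

In the channel $S_1\cup S_5$ we have $\dot\ell\le-g$. In $S_2$ and $S_4$ we have $\dot\theta\ge g$ and $\dot\theta-\dot\ell\ge2g$, so $\ell$ increases by at most $1$ in each. These inequalities also show that $\ell\to-\infty$ if a solution stays in one of these four regions forever.

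In $S_3$ we have $\dot\ell\ge1$, and $\dot\psi\ge2$ whenever $\cos8\psi=1$. Thus $\psi$ drops by at most $\pi/4$, and $\operatorname{arsinh}\ell=\theta-\psi$ increases by less than $6$. In particular, $S_3$ is left in finite time.

Altogether, $\operatorname{arsinh}\ell$ increases by at most $8$ and $\ell\to-\infty$. Hence $\delta$ is a disturbance margin.

*Step 3: crossing the channel.* For $\theta\in(-\pi,\pi]$ put $\phi=K\theta/g$, and let $\Lambda_0(\ell)=\log((e+|\ell|)/g)$. Define
$$\mathfrak u(x)=\rho\,(-x_2,x_1)^\top,\qquad\rho=g\,\min\{1,32/\Lambda_0\}^{1/2}\big(1-\chi(|\phi|-3)\big).$$
The function $\rho$ is bounded and Lipschitz in $(\ell,\theta)$, so $\mathfrak u$ is Lipschitz. It has the required size because $\Lambda=\Lambda_0+\log L$ and $\Lambda_0\ge1$.

Itô's formula gives $d\ell=(v_\ell+\rho^2/2)\,dt$ and $d\theta=v_\theta\,dt+\rho\,dw$. In the channel $|\phi|\le4$, for $\ell<0$, we get $-2g\le\dot\ell\le-g$ and
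$$d\phi=\big[K(|\phi|-2)-(q-1)\phi\dot\ell\big]dt+(K\rho/g)\,dw.$$
This drift is at least $1$ for $3\le|\phi|\le4$, and at least $-3K$ for $|\phi|\le3$. There is no noise outside the channel, so its edges $\phi=\pm4$ can only be crossed with $\phi$ increasing.

Start at $\phi=-4$ and $\ell=\ell_0\le-\ell_*$, with $\ell_*$ large. Write $\bar\Lambda=\Lambda_0(\ell_0)$, and let $\tau$ be the first time that $\phi=4$ or $\ell=2\ell_0$. Before $\tau$ we have $32\le\Lambda_0(\ell)\le2\bar\Lambda$. With $\lambda=\bar\Lambda/16$, it follows that for $|\phi|\le3$,
$$\tfrac\lambda2(K\rho/g)^2\ge K^2/2\ge3K+1.$$
So $e^{\lambda\phi}$ has drift at least $e^{-4\lambda}$ before $\tau$, and $\mathbb E\tau\le e^{8\lambda}=e^{\bar\Lambda/2}$.

Reaching $2\ell_0$ takes time at least $|\ell_0|/(2g(\ell_0))\ge e^{\bar\Lambda}/4$. By Markov's inequality, the solution reaches $\phi=4$ with $\ell\ge2\ell_0$, except with probability at most $4e^{-\bar\Lambda/2}\le4|\ell_0|^{-1/2}$.

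*Step 4: instability.* The solution next passes through $S_2,S_3,S_4$ without noise. In $S_2$ and $S_4$ we have $\dot\ell\ge-2g\ge-\dot\theta$. Each is therefore crossed in finite time, with a loss of at most $1$ in $\ell$.

In $S_3$, $\ell$ increases. For $2\le\theta\le2\pi-2$ we have $\dot\psi<0$ whenever $\cos8\psi=-1$. Crossing this sector thus increases $\operatorname{arsinh}\ell$ by at least $2\pi-4-\pi/4>\log4.4$. The solution returns to $\phi=-4$ with
$$\ell\ge(2\ell_0-1)/4.4-1\ge\ell_0/2.$$
By the strong Markov property, it reaches $\ell\ge-\ell_*$ with probability at least $1-4\sum_{j\ge0}(2^j\ell_*)^{-1/2}$. This is at least $1/2$ for large $\ell_*$, however negative $\ell_0$ is. ∎

### C. Proof of Proposition 1

Choose $\eta$ such that $1/\eta\ge16$ is an integer and
$$2(1-\eta)^2e^{-2\eta}(1+2\eta)^{-2}\ge1/b.\tag{14}$$
Put $T=16/\eta^2$ and $\eta_0=\eta/(T+1)$.

*Step 1: an energy bound.* On the cell $[j\eta,(j+1)\eta]$, let $\Delta_j$ be the maximum of $|I-I_{j\eta}|$ and let $s_j$ be the minimum of $s$. Let $\mu$ be the step function equal to $(1+2\eta)\Delta_j/(\eta s_j)$ on this cell.

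Choose finitely many unit vectors $v_l$ with $\max_lv_l^\top z\ge\sqrt{1-\eta/2}\,|z|$ for all $z\in\mathbb R^n$. Apply (3) in these directions and integrate the resulting tail bound. This gives
$$\mathbb E\Big[\exp\Big(\frac{(1-\eta)\Delta_j^2}{2\eta\sigma^2}\Big)\,\Big|\,\mathcal F_{j\eta}\Big]\le C(n,\eta).$$
For an integer $i\ge0$, we have $s\ge e^{-\eta}s(i)$ on $[i,i+T+1]$. Iterated conditioning, Markov's inequality and (14) give
$$\mathbb P\Big[\int_i^{i+T+1}\mu^2\ge4(1-\eta)\Big]\le C(n,\eta)^{(T+1)/\eta}\,e^{-s(i)^2/(b\sigma^2)}.$$
Exclude these events for $0\le i\le\lfloor t\rfloor$, which accounts for (7). Then $\int\mu^2<4(1-\eta)$ over every subinterval of $[0,t]$ of length at most $T$. Also $2\Delta_j\le4\sqrt\eta\,s_j\le s_j$ on every cell meeting $[0,t]$.

Let $\tilde I$ be the linear interpolation of $I$ on the cells, and put $\tilde x=x-I+\tilde I$. Then $\tilde x(0)=x_0$ and $|\tilde x-x|\le2\Delta_j\le s$. Moreover,
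$$\dot{\tilde x}=f(\tilde x)+v,\qquad|v|\le2\Delta_j+\Delta_j/\eta\le s\mu.$$

*Step 2: a signed tracking error.* Solve
$$\dot P=(1+\eta)(|P|-1+\mu),\qquad P(0)=-1.$$
Then $P\ge-1$. We claim that $P<1-\eta$ on $[0,t]$. If not, on some subinterval $P$ goes from $-(1-\eta)$ to $1-\eta$ while staying between these values.

Write $\mu=\dot P/(1+\eta)+(1-|P|)$. If the subinterval has length at most $T$, the inequality $(\alpha+\beta)^2\ge4\alpha\beta$ gives
$$\int\mu^2\ge\frac4{1+\eta}\int_{-1+\eta}^{1-\eta}(1-|P|)\,dP=4(1-\eta),$$
which was excluded. If it is longer, then over its first $T$ time units we have $\eta T-2\le\int\mu\le2\sqrt T$. This is false for $T=16/\eta^2$, and the claim follows.

Put $\rho=sP/(1+\eta)$. Then $|\rho|\le s$, and $|\dot s|\le\eta s$ gives
$$\dot\rho\ge|\rho|-s+|v|.\tag{15}$$

*Step 3: pursuit in both time directions.* On each cell, $P$ solves an autonomous scalar equation and is monotone. So $[0,t]$ splits into finitely many intervals on which $\rho\ge0$ or $\rho\le0$, with $\rho=0$ at the interior division points.

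On an interval where $\rho\ge0$, start from $y=\tilde x$ at the left endpoint and solve
$$\dot y\in f(y)+s\operatorname{Sgn}(\tilde x-y).$$
Here $\operatorname{Sgn}z=\{z/|z|\}$ for $z\ne0$, and $\operatorname{Sgn}0$ is the closed unit ball. A solution exists because the right side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly [6, §7]. Where $E=|\tilde x-y|$ is positive, $\dot E\le E+|v|-s$. Comparison with (15) gives $E\le\rho$.

On an interval where $\rho\le0$, start from $y=\tilde x$ at the right endpoint and solve $\dot y\in f(y)-s\operatorname{Sgn}(\tilde x-y)$ backward. In reversed time, $E$ satisfies the same inequality and $-\rho$ satisfies (15). Hence $E\le-\rho$.

The pieces agree at the division points, where $\rho=0$. They form an $s(\cdot)$-solution with $|y-\tilde x|\le s$, which gives both bounds. ∎

### D. Proof of Proposition 2

(i) For $\epsilon>0$, the curve $e^{\epsilon t}x$, $t\le0$, is a bounded $(1+\epsilon)|x|$-solution. Hence $V(x)\le|x|$. The second claim follows by concatenating solutions.

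(ii) Applying the ISS estimate from initial times tending to $-\infty$ gives $|x|\le\gamma(s)$ on $\mathcal A_s$. Thus $|x|\le\gamma(V(x))$.

Let $\Gamma=\gamma(\max\{V(y(0)),s\})$. The points $y(0),y(1),\dots,y(\lfloor T\rfloor)$ lie in the ball of radius $\Gamma$. By comparing volumes, there are $i<j$ with
$$\Delta:=|y(i)-y(j)|\le4\Gamma T^{-1/n}.$$
The curve $y(t)+(t-j+1)_+(y(i)-y(j))$, $i\le t\le j$, is a closed $(s+2\Delta)$-solution through $y(i)$. Repeating it periodically gives $V(y(i))\le s+2\Delta$. Part (i) now yields (8).

(iii) Extending solutions forward shows again that $|x|\le\gamma(V(x))$. By (i), every $s$-solution satisfies $|x(t)|\le\gamma(\max\{|x(0)|,s\})$.

Let $\Phi(r,t)$ be the supremum of $(|x(t)|-\gamma(s))_+$ over all $s$ and all $s$-solutions with $|x(0)|\le r$. Only $s\le r$ contributes, and $\Phi\le\gamma(r)$.

Suppose $\Phi(r,t)\not\to0$. Then there are $\epsilon>0$, $t_j\to\infty$, $s_j\to s$ and uniformly bounded $s_j$-solutions $x^j$ with $|x^j(t_j)|\ge\gamma(s_j)+\epsilon$. By the Arzelà–Ascoli theorem, a subsequence of $x^j(t_j+\cdot)$ converges to a bounded $s$-solution on $\mathbb R$ with $|x(0)|\ge\gamma(s)+\epsilon$. This contradicts the hypothesis, so Fact 1 applies to $\Phi$. ∎

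### E. A delay line

The next field makes the state sweep a cube in the order of a reflected Gray code. Each coordinate waits at a gate until the following coordinate has crossed the cube.

Let $N\ge10$ be an integer. Fix a smooth $2$-periodic function $\pi_0$ with values in $[-1,1]$ and $\pi_0(t)=(-1)^j$ for $|t-j|\le1/4$, $j\in\mathbb Z$. Put
$$W(t,t')=\sum_{|j|\le N}\big(1-\chi(8|t-j|)\big)\big(1-\chi((-1)^jt'-N)\big).$$
The $j$th term is a gate on $|t-j|\le1/8$. It is shut when $(-1)^jt'\le N$ and vanishes when $(-1)^jt'\ge N+1$.

Write $W_i=W(y_i,y_{i+1})$ for $i<n$, and $W_n=0$. Define $D_1(y)=1-2W_1$ and
$$D_i(y)=\pi_0(y_{i-1})(1-2W_i)-2\operatorname{sgn}(y_i)\,\chi(|y_i|-N-2),\qquad2\le i\le n.$$
The field $D$ is smooth, and it and its derivatives have bounds independent of $N$. For $i\ge2$,
$$\operatorname{sgn}(y_i)D_i(y)\le-1\quad\text{if }|y_i|\ge N+3.\tag{16}$$

**Lemma 1.** *Suppose $|\dot y-D(y)|\le1/2$. If $y$ is defined on $[0,\infty)$, then $y_1\to\infty$. A passage from $y_1\le-N$ to $y_1\ge N$ takes time at least $(N/4)^n$.*

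*Proof.* Say that coordinate $i$ is *driven with sign* $\varsigma=\pm1$ while $\pi_0(y_{i-1})=\varsigma$. Coordinate $1$ is always driven with sign $+1$. A driven coordinate satisfies
$$\varsigma\dot y_i\ge1/2\quad\text{if }W_i=0\text{ and }\varsigma y_i\le N+2.\tag{17}$$

We first show, by downward induction on $i$, that a coordinate driven forever with sign $\varsigma$ eventually stays in $\varsigma y_i\ge N+1$. For $i=n$ this follows from (17).

For $i<n$, (17) shows that a gate interval can only be left in the driven direction and is never re-entered. If $y_i$ stayed in the $j$th gate interval forever, coordinate $i+1$ would be driven with sign $(-1)^j$. By induction the gate would vanish permanently, contradicting (17). This completes the induction. Since $D_1=1$ beyond the last gate, $y_1\to\infty$.

Next we show that a driven passage from $\varsigma y_i\le-N/2$ to $\varsigma y_i\ge N/2$ takes time at least $(N/4)^{n-i+1}$. Every coordinate has speed at most $4$, which settles $i=n$.

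For $i<n$ and integers $|j|<N/2$, let $t_j$ be the first time in the passage with $\varsigma y_i=j$. Then $(-1)^jy_{i+1}(t_j)>N$. Otherwise $W_i=1$ at $t_j$, and $\varsigma y_i$ would be decreasing near $t_j$.

Until $\varsigma y_i$ reaches $j+1/4$, coordinate $i+1$ is driven with sign $(-1)^j$, so $(-1)^jy_{i+1}\ge N-1/2$ by (17). The passage of $\varsigma y_i$ from $j+1/4$ to $j+3/4$ takes time at most $1$, and $y_{i+1}$ moves by at most $4$ during it. From then until $t_{j+1}$, coordinate $i+1$ is driven with sign $(-1)^{j+1}$, and $(-1)^{j+1}y_{i+1}$ goes from below $-N/2$ to above $N$.

By induction, $t_{j+1}-t_j\ge(N/4)^{n-i}$. There are at least $N-2$ consecutive pairs, which proves the claim. ∎

### F. Proof of Theorem 4

Let $L=1$. We may assume $\kappa\le3$. Subscripts $1,\dots,n$ on $x$ denote coordinates.

*Step 1: the field.* By smoothing a tent of half-width slightly above $1$, choose a smooth $B\ge0$, supported in $[-2,2]$, with
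$$B(0)=1,\qquad\max|B'|<1,\qquad2\int B<\kappa.$$
Let $\eta\in(0,1)$ be small in terms of $n$ and $B$, as specified below. Set $H=400$ and $M=200/\eta$. Choose $\mu>0$ small, put $Z=e(36M+324M^2/\mu)$, and then choose $0<\lambda\le\min\{\eta/100,\mu/(6M)\}$, so that
$$J:=2\int B+12M\mu+2\lambda Z^2<\kappa.\tag{18}$$

Let $C$ be a large constant depending only on $n$ and $\lambda$, to be fixed in Step 3. Choose $s_k\uparrow\infty$ with $s_k^{-2}\log\gamma(s_k)\to a$, and put
$$m_k=s_k^2,\qquad N_k=\lfloor\gamma(s_k)/(Cm_k)\rfloor,\qquad R_k=m_kN_k,\qquad R_0=0.$$
Then $CR_k\le\gamma(s_k)$ and $s_k^{-2}\log N_k\to a$. After passing to a subsequence, we have for all $k\ge1$
$$N_k\ge10,\quad\min\{\eta m_k,\lambda R_k\}\ge4s_k,\quad R_k\ge8Ms_k,\quad s_{k+1}\ge4kHR_k.$$

Define
$$\alpha_1(x_1)=\sum_{k\ge1}\chi\Big(\frac{x_1}{Ms_k}-2\Big)\Big(1-\chi\Big(\frac{x_1}{HR_k}-3\Big)\Big),$$
$$\alpha_2(x_1)=\sum_{k\ge1}\chi\Big(\frac{x_1}{Ms_k}-3\Big)\Big(1-\chi\Big(\frac{x_1}{HR_k}-2\Big)\Big).$$
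Let $\operatorname{sat}$ be smooth, odd and nondecreasing, with $\operatorname{sat}z=z$ for $|z|\le2$ and $\operatorname{sat}z=3$ for $z\ge4$. For $x_1>0$, put $z=x_2/x_1$ and
$$G_1=x_1\big[-1+(1+\alpha_1)\chi(z-1)\big],\qquad G_2=x_1\big[-3\operatorname{sat}z+19\alpha_2\chi(z-3)\big].$$
The other components of $G$ vanish, and $G=0$ for $x_1\le0$. With $e_i$ the coordinate vectors, set
$$F(x)=-\lambda x+\eta\,\chi(x_1-1)\,G(x)-\sum_{k\ge1}s_kB(x_1/s_k-M)\,e_1.$$
The last sum gives the barriers. Behind each barrier, $G$ carries the region $z\ge4$ outward and the region $z\le1$ back.

We insert a delay line on each return route. For each $k$, use the coordinates $y=(10R_k-x_1,x_2,\dots,x_n)/m_k$ and the field $D$ with $N=N_k$. On the box $|y|_\infty\le3N_k$, define
$$f=(1-\omega)F+\omega\,\eta m_k\,(-D_1,D_2,\dots,D_n)(y),\qquad\omega=\prod_{i=1}^n\big(1-\chi(|y_i|/N_k-2)\big).$$
Elsewhere let $f=F$. The boxes are disjoint, avoid the barriers, and lie in $|z|\le3/7$.

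The field $f$ is smooth. The profiles in $z$ have compactly supported derivatives, and $x_1\alpha_i'$ and $x_1^2\alpha_i''$ have absolute bounds. On the $k$th box, $|\nabla\omega|=O(1/R_k)$ and both interpolated fields are $O(\eta R_k)$. Differentiation therefore shows that $f$ has bounded second derivatives and that
$$|\partial f/\partial x|\le\max|B'|+C_1\eta,\qquad|f(x)+\lambda x|\le C_1(x_1)_+,\tag{19}$$
where $C_1$ depends only on $n$. We take $\eta$ so small that the first bound is at most $1$.

*Step 2: deterministic solutions return.* By construction,
$$f_1\le-\lambda x_1\ \text{ if }4HR_{k-1}\le x_1\le2Ms_k,\qquad f_1<-s_k\ \text{ if }x_1=Ms_k.\tag{20}$$
Fix $k$, and write $R,m,N$ for $R_k,m_k,N_k$. Consider a $2s_k$-solution in the slab
$$\Sigma=\{Ms_k\le x_1\le4HR\}.$$
By (20), it cannot leave through the upper face. In $\Sigma$, the disturbance and the barrier term are each at most $\eta x_1/100$, and the term $-\lambda x$ does not affect $z$. The definitions and (16) give the following.

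- (a) If $1\le z\le2$, then $\dot z\le-\eta$.
- (b) If $z\ge2$ and $3Ms_k\le x_1\le3HR$, then $\dot x_1\ge\eta x_1/2$.
- (c) If $|x_i|\ge R+3m$, and either $i\ge3$, or $i=2$ and $z\le2$, then $\frac d{dt}|x_i|\le-2s_k$.
- (d) If $z\le1$ and $|x_1-10R|\ge2R$, then $\dot x_1\le-2s_k$.
- (e) If $|y|_\infty\le2N$, then $y$ satisfies the hypothesis of Lemma 1 in the time variable $\eta t$.

We claim that the solution cannot stay in $\Sigma$ forever. Suppose it does.

If $z>2$ at all times, then by (b), $x_1$ eventually stays outside $[3Ms_k,3HR]$. From then on $\alpha_2=0$ and $\dot x_2\le-5\eta Ms_k$, which contradicts $x_2>0$. So $z\le2$ at some time.

By (a) and (c), eventually $z\le1$ and $|x_i|\le R+3m\le2R$ for all $i\ge2$. By (e) and Lemma 1, the solution cannot remain in $|x_1-10R|\le2R$. Then (d) takes it out of $\Sigma$, which proves the claim.

*Step 3: the ISS gain.* Given $s>0$, let $k$ be the least index with $s\le s_k$. Put
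$$X=\min\big\{Ms_k,\ \max\{2s/\lambda,\,4HR_{k-1}\}\big\}.$$
By (20), the half-spaces $\{x_1\le X\}$ and $\{x_1\le Ms_j\}$, $j\ge k$, are forward invariant for $s$-solutions. Apply Step 2 in the slabs with indices $j\ge k$, and (20) between and below them. This shows that every $s$-solution on $[0,\infty)$ enters $\{x_1<X\}$. By (19), it is bounded.

A bounded $s$-solution on $\mathbb R$ satisfies $x_1\le X$ throughout. Otherwise $x_1>X$ on a left half-line, and a limit of time shifts would be an $s$-solution that never enters $\{x_1<X\}$. Variation of constants and (19) now give
$$|x|\le(C_1X+s)/\lambda\le C\max\{s,R_{k-1}\},$$
where we fix $C=(C_1(2/\lambda+4H)+1)/\lambda$. Since $CR_{k-1}\le\gamma(s)$, Proposition 2(iii) proves part (i) of the theorem.

*Step 4: long excursions.* We claim that a $2s_k$-solution starting in
$$\mathcal E_k=\{x_1\ge4Ms_k,\ z\ge4,\ |x|\le R\}$$
stays in $x_1\ge4Ms_k$ for time at least $(N/4)^n$.

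For $4Ms_k\le x_1\le2HR$ we have $\alpha_1=\alpha_2=1$, and $\dot z\ge5\eta$ at $z=4$. By (b), $x_1$ increases to $2HR$. By (c), the bounds $x_2\ge-R-3m$ and $|x_i|\le R+3m$, $i\ge3$, persist in $\Sigma$.

If $x_1$ never comes back to $9R$, the claim holds. Otherwise, consider its first return to $HR$. At that time $z<2$ by (b), and $z\le2$ persists by (a). Until $x_1$ reaches $13R$, we have
$$\dot x_1\ge-\tfrac32\eta x_1,\qquad\dot x_2\le-3\eta x_2\ \text{ whenever }x_2\ge R.$$
So on arrival at $x_1=13R$,
$$x_2\le\max\{R,\ 2HR\,(13/H)^2\}=R.$$
By (c), all $|x_i|$ with $i\ge2$ then stay below $2R$ while $x_1\ge9R$. By (e) and Lemma 1, the passage from $11R$ to $9R$ takes time at least $(N/4)^n$. This proves the claim.

*Step 5: the cost of starting an excursion.* As $k\to\infty$, the fields $f(s_k\xi)/s_k$ converge locally uniformly to
$$f^\infty(\xi)=-\lambda\xi+\eta G^\infty(\xi)-B(\xi_1-M)e_1.$$
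Here $G^\infty$ is $G$ with $\alpha_1=\chi(\xi_1/M-2)$ and $\alpha_2=\chi(\xi_1/M-3)$. Indeed, for $k\ge2$ the two fields agree when $4HR_{k-1}\le s_k\xi_1\le7R_k$. Below that range they differ by $O(R_{k-1}/s_k)$, by (19).

We steer $\dot\xi=f^\infty(\xi)+v$ from $0$ in two stages. First move to $Ze_2$ at constant speed in time $1/\lambda$. Then $|v|\le2\lambda Z$, so $\frac12\int|v|^2\le2\lambda Z^2$.

Next control only the first coordinate, so that
$$\dot\xi_1=B(\xi_1-M)+\eta\alpha_1\xi_1+\mu$$
until $\xi_1=6M$. This takes time at most $6M/\mu\le1/\lambda$. Since $\dot\xi_2\ge-\lambda\xi_2-54M$, the choice of $Z$ ensures $\xi_2\ge36M$ throughout. Hence $G_1^\infty=\alpha_1\xi_1$, and the control is
$$v_1=2B+\lambda\xi_1+\mu\le2(B+\mu).$$
Since $\dot\xi_1\ge B+\mu$, this stage costs
$$\tfrac12\int v_1^2\,dt\le2\int_0^{6M}\big(B(\xi_1-M)+\mu\big)\,d\xi_1=2\int B+12M\mu.$$
The whole path has some duration $T_0$ and cost at most $J$. It ends with $\xi_1=6M$ and $\xi_2\ge36M$.

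*Step 6: loss of boundedness.* Fix $r>0$ and $\sigma>0$ with $na\sigma^2>\kappa$. The Cameron–Martin formula and the symmetry of Brownian motion give
$$\mathbb P\Big[\sup_{t\le T_0}\Big|\sigma w_t-s_k\int_0^tv\Big|\le1\Big]\ge c_0e^{-Js_k^2/\sigma^2},$$
where $c_0=\mathbb P[\sup_{t\le T_0}|\sigma w_t|\le1]>0$. On this event, Grönwall's inequality gives $|x_{T_0}/s_k-\xi(T_0)|=o(1)$, uniformly for $|x_0|\le r$. For large $k$, the closed ball of radius $2s_k$ about $x_{T_0}$ then lies in $\mathcal E_k$.

Put $T_k=e^{\kappa s_k^2/\sigma^2}$ for $k\ge1$. Since $na>\kappa/\sigma^2$, we have $T_k\le(N_k/4)^n$ for large $k$. Apply Proposition 1 from time $T_0$, with $b=1$, $s\equiv2s_k$ and horizon $T_k$. The failure probability is at most $C_0(T_k+1)e^{-4s_k^2/\sigma^2}$, which tends to $0$.

Outside that event, the path stays within $4s_k$ of a solution covered by Step 4. Thus, for large $k$ and every $|x_0|\le r$,
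$$\mathbb P\big[|x_t|>r\text{ on }[T_0,T_0+T_k]\big]\ge p_k:=\tfrac12c_0e^{-Js_k^2/\sigma^2}.$$

Now take any initial state. For $0\le j\le T_k/T_0$, the events
$$\big\{|x_{jT_0}|\le r,\ \ |x_t|>r\text{ on }[(j+1)T_0,\,(j+1)T_0+T_k]\big\}$$
are disjoint. The Markov property gives $p_k\sum_j\mathbb P[|x_{jT_0}|\le r]\le1$. So the average of $\mathbb P[|x_{jT_0}|\le r]$ over these $j$ is at most $T_0/(p_kT_k)$. This tends to $0$ by (18), which proves part (ii). ∎

## VII. Conclusion

For globally Lipschitz systems, robustness to bounded additive disturbances gives explicit guarantees against Brownian noise. A doubling disturbance margin transfers with a logarithmic loss, whose order is optimal for power-law margins in the plane. An ISS gain of exponent $a$ gives stochastic ISS up to any intensity below $\sqrt{2/(naL)}$, and this value is exact for $n\ge2$. The results do not decide the borderline case $naL\sigma^2=2$ or the best constant in (6), and they do not cover stochastic nominal dynamics.

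## References

[1] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709. Springer, 1999.

[2] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[3] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-covariance noise-to-state stability of stochastic systems and its applications to stochastic gradient dynamics," arXiv:2509.24277, 2025.

[4] P. Culbertson, R. K. Cosner, M. Tucker, and A. D. Ames, "Input-to-state stability in probability," arXiv:2304.14578, 2023.

[5] H. Deng, M. Krstić, and R. J. Williams, "Stabilization of stochastic nonlinear systems driven by noise of unknown covariance," *IEEE Trans. Automat. Control*, vol. 46, no. 8, 2001.

[6] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[7] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

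[8] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM J. Control Optim.*, vol. 34, no. 1, 1996.

[9] S.-J. Liu, J.-F. Zhang, and Z.-P. Jiang, "A notion of stochastic input-to-state stability and its application to stability of cascaded stochastic nonlinear systems," *Acta Math. Appl. Sin. Engl. Ser.*, vol. 24, 2008.

[10] K. J. Meyer and R. P. McGehee, "Intensity—a metric approach to quantifying attractor robustness in ODEs," *SIAM J. Appl. Dyn. Syst.*, vol. 21, no. 2, 2022.

[11] R. H. Moldenhauer, D. Nešić, M. Granzotto, R. Postoyan, and A. R. Teel, "On robustness, input-to-state stability and backstepping for stochastic differential equations," arXiv:2607.09127, 2026.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[13] M. Scheutzow, "Stabilization and destabilization by noise in the plane," *Stochastic Anal. Appl.*, vol. 11, no. 1, 1993.

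[14] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Automat. Control*, vol. 34, no. 4, 1989.
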